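\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HK}{\mathcal H(K)}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\title{An Elementary Proof of Optimality\\ for the Functional Cox Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu, Wang and Wang (2016) found the optimal convergence rate of the penalized partial likelihood estimator in the Cox model with scalar and functional covariates. We derive this rate from convexity and two second-moment bounds, without empirical process theory. Subjects who are still observed at a fixed time belong to every earlier risk set, so the Hessian of the criterion dominates an ordinary sample covariance operator. Combined with the penalty, this gives existence, boundedness and the rate of the estimator in one step. We also give short proofs of the asymptotic normality of the scalar coefficient and of the minimax lower bound. Two examples show that the original statement needs a lower bound on the smoothing parameter, and that its uniformity must be understood over balls.
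\end{abstract}

\section{Introduction}

The functional Cox model \citep{Chen2011} adds a random curve to the proportional hazards model of \citet{Cox1972}. Given $W=(Z,X)$, with $Z\in\R^p$ and $X\in L_2[0,1]$, the failure time $T^u$ has a density with hazard
\[
h_0(t)\exp\{\eta_{\alpha_0}(W)\},\qquad
\eta_\alpha(W)=\theta'Z+\eta_\beta(X),\qquad \eta_\beta(X)=\int_0^1\beta(s)X(s)\,ds .
\]
Here $\alpha=(\theta,\beta)$, the baseline hazard $h_0$ is unknown, and $\beta_0$ lies in a reproducing kernel Hilbert space $\HK\subset L_2[0,1]$. With censoring time $T^c$ and end of follow-up $\tau$, the data are $n$ independent copies of $(T,\Delta,W)$, where $T=\min(T^u,T^c,\tau)$ and $\Delta=1\{T=T^u\}$. Errors are measured by
\[
d^2(\alpha,\alpha_0)=\E\{\Delta\,\eta_{\alpha-\alpha_0}(W)^2\}
\qquad\text{and}\qquad
\|\beta\|_{C_\Delta}^2=\Var\{\Delta\,\eta_\beta(X)\},
\]
where $C_\Delta$ denotes the covariance kernel of $\Delta X$.

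The main theorem of \citet{Qu2016}, their Theorem 2.2, gives the rate $n^{-r/(2r+1)}$ for the penalized partial likelihood estimator when the eigenvalues of $K^{1/2}C_\Delta K^{1/2}$ decay like $k^{-2r}$. Their proof follows the plan of \citet{Huang1999}. It establishes consistency through Glivenko--Cantelli classes, bounds covering numbers for the likelihood and for the risk-set averages, and then applies a maximal inequality and a general rate theorem. \citet{Hao2021} later obtained a joint Bahadur representation in Sobolev spaces. \citet[Theorem 4]{Underwood2025} prove exponential tail bounds for a kernel Cox estimator whose whole norm is penalized. They require the maximal leverage to be $O(\sqrt n)$, a condition that is not among the hypotheses here.

Our proof rests on a single inequality for the negative log partial likelihood $l_n$. Write $\|u\|$ for the Hilbert norm of a parameter $u$, put $|u|^2=\E\eta_u(W)^2$, and let $\lambda$ be the smoothing parameter. Then, for all $u$ simultaneously,
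\begin{equation}\label{eq:intro}
\nabla l_n(\alpha_0+u)[u]\ \ge\ \frac{c\,|u|^2}{1+\|u\|}-\zeta\,(|u|^2+\lambda\|u\|^2)^{1/2},
\end{equation}
where $\zeta$ is one random variable whose second moment is easy to bound. To get \eqref{eq:intro} we keep only the failures before a fixed time, and in their risk sets only the subjects who reach that time. No risk-set average has to be approximated, and no supremum over time appears. The curvature in \eqref{eq:intro} weakens as $\|u\|$ grows, but the penalty makes up for the loss. Thus we need no preliminary consistency result, entropy bound, peeling or concentration inequality.

Several ingredients are borrowed. Locating a minimizer by convexity is classical \citep{Andersen1982,Hjort1993}. Exponential control of a Hessian along a segment appears in \citet{Hjort1993}, \citet{Bach2010} and, for the Cox model, \citet[Lemma 3.2]{Huang2013}. The closest argument that we know is that of \citet{Marteau2019}, who combine this control with the effective dimension for sums of independent losses. The partial likelihood is not such a sum. Lemma \ref{lem:hs} below is the Hilbert--Schmidt computation familiar from least squares \citep{Caponnetto2007,CaiYuan2012}. What we add is the reduction to the surviving subjects within the sample, and the resulting one-step passage from \eqref{eq:intro} to the rate.

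Section \ref{sec:main} states the results and Section \ref{sec:proofs} proves them. The Appendix contains two short lemmas and the two counterexamples.

\section{Main Results}\label{sec:main}

Give $\cA=\R^p\times\HK$ the norm $\|\alpha\|^2=\|\theta\|_2^2+\|\beta\|_K^2$. As in \citet{Qu2016}, $\HK=\mathcal N_J\oplus\mathcal H_1$ with $\mathcal N_J$ finite dimensional, and the penalty $J(\alpha)=J(\beta)$ is the squared norm of the orthogonal projection of $\beta$ on $\mathcal H_1$. The estimator $\hat\alpha=(\hat\theta,\hat\beta)$ is any minimizer over $\cA$ of
\[
F=l_n+\lambda J,\qquad
l_n(\alpha)=-\frac1n\sum_{i=1}^n\Delta_i\Big\{\eta_\alpha(W_i)-\log\sum_{T_j\ge T_i}e^{\eta_\alpha(W_j)}\Big\}.
\]
We use the first four assumptions of that paper.
\begin{description}
\item[(A1)] $\E(\Delta Z)=0$ and $\E(\Delta X)=0$.
\item[(A2)] Given $W$, the times $T^u$ and $T^c$ are independent.
\item[(A3)] For some $\varepsilon>0$, almost surely $\PP(\Delta=1\mid W)>\varepsilon$ and $\PP(T^c>\tau\mid W)>\varepsilon$.
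\item[(A4)] $\|Z\|_2$ and $\|X\|_2$ are bounded.
\end{description}
Its fifth assumption, which bounds the density of the observed failure times, is not needed. Let $H_0(t)=\int_0^th_0$. We allow $H_0(\tau)=\infty$, in which case $T^u\le\tau$ and nobody is censored at $\tau$.

The information matrix $I=I(\theta_0)$ is defined by
\begin{equation}\label{eq:info}
b'Ib=\inf_{a,\ g\in\HK}\E\big[\Delta\{b'Z-a(T)-\eta_g(X)\}^2\big],\qquad b\in\R^p,
\end{equation}
where $\E\{\Delta a(T)^2\}<\infty$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $K^{1/2}C_\Delta K^{1/2}$, and put $\delta_n=n^{-r/(2r+1)}$.

In uniform statements the law of $(W,T^c)$ is fixed and the parameter ranges over
\[
\Theta_R=\{(\alpha_0,h_0):\ \|\alpha_0\|\le R,\ H_0(\tau)\ge1/R\}.
\]
Every parameter satisfying (A3) lies in some $\Theta_R$. Condition (A1), the first half of (A3), and the hypotheses on $s_k$ and $I$ are required at only one \emph{reference} parameter. The losses may be computed either there or at the running parameter, since the two versions are equivalent by Lemma \ref{lem:norms}(a).

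\begin{thm}\label{thm:rate}
Let (A1)--(A4) hold.
\begin{enumerate}
\item[(i)] If $\lambda\to0$ and $n\lambda^{5/3}\to\infty$, then $d(\hat\alpha,\alpha_0)\to0$ in probability.
\item[(ii)] If $s_k\asymp k^{-2r}$ with $0<r<\infty$, and $\lambda\asymp\delta_n^2$, then $d(\hat\alpha,\alpha_0)=O_p(\delta_n)$ and $\|\hat\alpha\|=O_p(1)$, uniformly over each $\Theta_R$.
\item[(iii)] If, in the setting of (ii), $I$ is nonsingular, then $\|\hat\theta-\theta_0\|_2=O_p(\delta_n)$ and, for every $R$,
\[
\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{(\alpha_0,h_0)\in\Theta_R}
\PP_{\alpha_0,h_0}\big\{\|\hat\beta-\beta_0\|_{C_\Delta}\ge A\delta_n\big\}=0 .
\]
\item[(iv)] For a sequence of minimizers with $\|\hat\alpha\|=O_p(1)$, consistency holds for every $\lambda\to0$, and the rates in (ii) and (iii) hold at the given parameter for every $\lambda=O(\delta_n^2)$. The same is true, uniformly over $\Theta_R$, for minimizers of $F$ over a fixed ball $\{\|\alpha\|\le R'\}$ with $R'\ge R$.
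\end{enumerate}
In (i)--(iii) a minimizer exists with probability tending to one, and the bounds hold for all minimizers at once.
\end{thm}

Parts (i)--(iii) differ from the printed Theorem 2.2 of \citet{Qu2016} in two respects, and the printed version is false in both (Section \ref{sec:counter}). First, it takes the supremum in (iii) over all of $\HK$. Second, it asks only that $\lambda\to0$, or that $\lambda=O(\delta_n^2)$. The original proof works on a ball and takes $\|\hat\alpha\|=O_p(1)$ for granted. Part (iv) recovers the whole printed range of $\lambda$ under that premise, and part (ii) proves the premise when $\lambda$ has the optimal order. We do not claim that the exponent $5/3$ in (i) is best possible.

The next result corresponds to Theorem 2.3 of \citet{Qu2016}. It is stated in terms of their efficient score
\[
l^*=\int_0^\tau\{Z-a^*(t)-\eta_{g^*}(X)\}\,dM(t).
\]
Here $M$ is the counting process martingale, recalled in Section \ref{sec:proofs}, and $(a_j^*,g_j^*)$ attains \eqref{eq:info} for the $j$th coordinate of $Z$. As in their formulation, this presupposes that a minimizer with $g_j^*\in\HK$ exists.

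\begin{thm}\label{thm:normal}
Let (A1)--(A4) hold, let $s_k\asymp k^{-2r}$, let $I$ be nonsingular, and let $(a^*,g^*)$ be as above. Suppose that $\lambda\asymp\delta_n^2$, or only that $\lambda=O(\delta_n^2)$ and $\|\hat\alpha\|=O_p(1)$. Then
\[
\sqrt n(\hat\theta-\theta_0)=I^{-1}n^{-1/2}\sum_{i=1}^nl_i^*+o_p(1)\ \xrightarrow{d}\ \mathcal N(0,I^{-1}).
\]
\end{thm}

Finally, the rate $\delta_n$ cannot be improved. The following statement implies their Theorem 2.4, in which the supremum is over a larger set.

\begin{thm}\label{thm:lower}
Let (A1)--(A4) hold and $s_k\asymp k^{-2r}$. Fix $R>0$, $\theta_0$, and $h_0$ with $0<H_0(\tau)<\infty$. There is $a>0$ such that, with the infimum over all estimators,
\[
\lim_{n\to\infty}\inf_{\tilde\beta}\sup_{\|\beta_0\|_K\le R}
\PP_{\alpha_0,h_0}\big\{\|\tilde\beta-\beta_0\|_{C_\Delta}\ge a\delta_n\big\}=1 .
\]
\end{thm}

\section{Proofs of Theorems}\label{sec:proofs}

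The positive constants $c,C$ may change from line to line. They may depend on $R$, $K$, $J$ and the reference model, but not on $n$, $\lambda$ or the running parameter in $\Theta_R$.

The inclusion $\HK\subset L_2$ is continuous, so (A4) gives $\eta_u(W)=\ip Vu$ for a random $V\in\cA$ with $\|V\|\le\kappa$, where $\kappa$ is a constant. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the trace class operator $\E(V\otimes V)$. For $\mu>0$ set
\[
|u|^2=\E\eta_u^2,\qquad \|u\|_\mu^2=|u|^2+\mu\|u\|^2,\qquad D(\mu)=\sum_k\frac{\sigma_k}{\sigma_k+\mu}.
\]
Put $\hat u=\hat\alpha-\alpha_0$, so that $d(\hat\alpha,\alpha_0)\le|\hat u|$. Unpenalized directions $u\in\R^p\times\mathcal N_J$ with $|u|=0$ almost surely affect neither $F$ nor the model nor $|\hat u|$. When studying $\hat\alpha$ we pass to their orthogonal complement, and so assume that there are none.

Write $P_n$ for the average over the $n$ subjects, and
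\[
N(t)=\Delta1\{T\le t\},\qquad w(t)=1\{T\ge t\}e^{\eta_{\alpha_0}(W)},\qquad dM=dN-w\,dH_0 .
\]
Time integrals run over $[0,\tau]$. The risk-set mean of $f=(f_1,\dots,f_n)$ is $\bar f=P_n(wf)/P_nw$, with $0/0=0$. Under (A2) the $M_i$ are orthogonal martingales with predictable variations $\int w_i\,dH_0$ \citep[Chapters 1 and 2]{Fleming1991}. Thus, for bounded predictable $f_i$ and bounded $g$,
\begin{equation}\label{eq:iso}
\E\Big(P_n\!\int f\,dM\Big)^2=\frac1n\E\!\int P_n(wf^2)\,dH_0,
\qquad
\E\{\Delta g(T,W)\}=\E\!\int w(t)g(t,W)\,dH_0(t).
\end{equation}
Choose $t_0\le\tau$ with $H_0(t_0)=1/R$. Since $|\eta_{\alpha_0}(W)|\le\kappa R$ and $\PP(T^c>\tau\mid W)>\varepsilon$,
\begin{equation}\label{eq:t0}
\PP(T\ge t_0\mid W)\ge c,\qquad \E\{N(t_0)\mid W\}\ge c .
\end{equation}

\subsection{Proof of Theorem \ref{thm:rate}}

Let $n\ge2$ and $\mu>0$. We bound two second moments in a fixed direction $u$, deduce \eqref{eq:intro}, and conclude by convexity.

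\medskip\noindent\emph{The score.}
Since $P_n\{w(\eta_u-\bar\eta_u)\}=0$, we have $\nabla l_n(\alpha_0)[u]=-P_n\int(\eta_u-\bar\eta_u)\,dM$. A variance is at most a second moment, so \eqref{eq:iso} gives
\begin{equation}\label{eq:score}
\E\{\nabla l_n(\alpha_0)[u]\}^2\le\E(\Delta\eta_u^2)/n\le|u|^2/n .
\end{equation}

\medskip\noindent\emph{The curvature.}
Pair the subjects. For $k\le m=\lfloor n/2\rfloor$ put
\[
U_k=1\{T_{2k-1}\ge t_0,\ T_{2k}\ge t_0\}\,(V_{2k-1}-V_{2k}),\qquad
\hat\Gamma=\frac1m\sum_{k=1}^mU_k\otimes U_k,\qquad \hat\nu=P_nN(t_0).
\]
The $U_k$ are independent and identically distributed. Let $\Gamma=\E\hat\Gamma$, $\nu=\E\hat\nu$ and
\[
L=\hat\nu\hat\Gamma-\nu\Gamma=\hat\nu(\hat\Gamma-\Gamma)+(\hat\nu-\nu)\Gamma .
\]
By \eqref{eq:t0} and Lemma \ref{lem:norms}(a), $\nu\ip u{\Gamma u}\ge c\Var\eta_u\ge c|u|^2$. By the formula for the variance of a mean,
\begin{equation}\label{eq:cov}
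\E\|Lu\|^2\le\Big(\frac2m+\frac2n\Big)\E\{\|U_1\|^2\ip{U_1}u^2\}\le C|u|^2/n .
\end{equation}

The Hessian $\nabla^2l_n(\alpha)[u,u]$ is $n^{-1}$ times the sum, over the failures $i$, of the variance of $\eta_u(W_j)$ in the risk set $\{j:T_j\ge T_i\}$. The weights are proportional to $e^{\eta_\alpha(W_j)}$, so each is at least $n^{-1}e^{-2\kappa\|\alpha\|}$. If $T_i\le t_0$, the risk set contains every pair with $U_k\ne0$. Apply $(x-a)^2+(y-a)^2\ge(x-y)^2/2$ to each such pair and drop all other terms. As $m\ge n/3$, this gives
\[
\nabla^2l_n(\alpha)[u,u]\ge\tfrac16e^{-2\kappa\|\alpha\|}\,\hat\nu\ip u{\hat\Gamma u}\qquad\text{for all }\alpha,u .
\]
Integrate along $\alpha_0+su$, $0\le s\le1$, using $\int_0^1e^{-bs}ds\ge1/(1+b)$ for $b\ge0$:
\[
\nabla l_n(\alpha_0+u)[u]-\nabla l_n(\alpha_0)[u]\ \ge\ \frac{c\,\hat\nu\ip u{\hat\Gamma u}}{1+\|u\|}\ \ge\ \frac{c\,|u|^2}{1+\|u\|}-C\|Lu\| .
\]

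Lemma \ref{lem:hs} turns \eqref{eq:score} and \eqref{eq:cov} into a bound that holds in all directions at once:
\begin{equation}\label{eq:zeta}
\big|\nabla l_n(\alpha_0)[u]\big|+C\|Lu\|\le\zeta\|u\|_\mu\quad\text{for all }u,
\qquad \E\zeta^2\le CD(\mu)/n .
\end{equation}
This proves \eqref{eq:intro}. Since $J$ is a nonnegative quadratic form, $\nabla J(\alpha_0+u)[u]\ge J(u)-J(\alpha_0)$. Therefore
\begin{equation}\label{eq:key}
\nabla F(\alpha_0+u)[u]\ \ge\ \frac{c\,|u|^2}{1+\|u\|}+\lambda J(u)-\zeta\|u\|_\mu-\lambda R^2\qquad\text{for all }u .
\end{equation}

\medskip\noindent\emph{Convexity.}
Take $\mu=\lambda$ and $1\le A\le\lambda^{-1/2}$. Let $u$ lie on the sphere $\|u\|_\lambda=A\sqrt\lambda$, and put $y=\|u\|$. Then $|u|^2=\lambda(A^2-y^2)\le1$, so $J(u)\ge cy^2-1$ by Lemma \ref{lem:norms}(b). Hence \eqref{eq:key} yields
\[
\lambda^{-1}\nabla F(\alpha_0+u)[u]\ \ge\ c\Big\{\frac{A^2-y^2}{1+y}+y^2\Big\}-A\Big(\frac\zeta{\sqrt\lambda}+1+R^2\Big).
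\]
The expression in braces is at least $\max\{y^2,A^2/(1+y)\}$. Comparing $y$ with $A^{2/3}$ shows that this is at least $A^{4/3}/2$. So on the event $\zeta/\sqrt\lambda+1+R^2<cA^{1/3}/2$, the radial derivative of $F$ is positive on the whole sphere.

On that event, by convexity, every point on or outside the sphere has a larger value of $F$ than some point inside it. A continuous convex function attains its minimum on a closed bounded convex subset of a Hilbert space. Hence $F$ has minimizers, and all of them lie inside the sphere. By Markov's inequality,
\begin{equation}\label{eq:tail}
\PP\big\{\text{minimizers exist and all satisfy }\|\hat u\|_\lambda<A\sqrt\lambda\big\}
\ \ge\ 1-\frac C{A^{2/3}}\Big\{1+\frac{D(\lambda)}{n\lambda}\Big\}.
\end{equation}

\medskip
For (i), take $A=\epsilon/\sqrt\lambda$ with $0<\epsilon\le1$ fixed. Since $D(\lambda)\le\kappa^2/\lambda$, the exceptional probability is $O(\lambda^{1/3}+n^{-1}\lambda^{-5/3})$.

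For (ii), Lemma \ref{lem:norms}(c) gives $D(\lambda)=O(n\lambda)$. By \eqref{eq:tail}, a minimizer exists with probability tending to one, and $|\hat u|^2+\lambda\|\hat u\|^2=O_p(\lambda)$, uniformly over $\Theta_R$.

For (iii), let $u=(\theta,\beta)$ and take $a=0$, $g=-\beta$ in \eqref{eq:info}. Then $\theta'I\theta\le|u|^2$. Hence $\|\theta\|_2\le C|u|$ and $\|\beta\|_{C_\Delta}\le|u|+\kappa\|\theta\|_2\le C|u|$. Apply this to $\hat u$.

For (iv), a minimizer over any convex set containing $\alpha_0$ satisfies $\nabla F(\hat\alpha)[\hat u]\le0$. By \eqref{eq:key},
\[
c|\hat u|^2\le(1+\|\hat u\|)\big\{\zeta(|\hat u|+\sqrt\mu\,\|\hat u\|)+\lambda R^2\big\}.
\]
If $\|\hat u\|=O_p(1)$, it follows that $|\hat u|^2=O_p\{D(\mu)/n+\mu+\lambda\}$. Take $\mu=n^{-1/2}$ for consistency and $\mu=\delta_n^2$ for the rates. \qed

\subsection{Proof of Theorem \ref{thm:normal}}

As in \citet{Huang1999} and \citet{Qu2016}, we expand the score equation in the least favorable direction. Fix $b\in\R^p$ and put $v=(b,-b'g^*)$. Constants may now depend on $v$. Take $\mu=\delta_n^2$. The preceding proof gives $\|\hat u\|_\mu=O_p(\delta_n)$. Lemma \ref{lem:norms}(c) gives $D(\mu)/n=O(\delta_n^2)$ and $r>1/2$, so that $\delta_n^2=o(n^{-1/2})$.

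Third derivatives of $l_n$ are sums of third central moments within risk sets. Hence $|\nabla^3l_n[v,u,u]|\le2\kappa\|v\|\,\nabla^2l_n[u,u]$ everywhere. Using Taylor's formula twice, then $F(\hat\alpha)\le F(\alpha_0)$ and \eqref{eq:zeta}, we get
\begin{align*}
\big|\nabla l_n(\hat\alpha)[v]-\nabla l_n(\alpha_0)[v]-\nabla^2l_n(\alpha_0)[v,\hat u]\big|
&\le C\int_0^1(1-s)\nabla^2l_n(\alpha_0+s\hat u)[\hat u,\hat u]\,ds\\
&=C\{l_n(\hat\alpha)-l_n(\alpha_0)-\nabla l_n(\alpha_0)[\hat u]\}\\
&\le C(\lambda R^2+\zeta\|\hat u\|_\mu)=O_p(\delta_n^2).
\end{align*}
Also $\nabla l_n(\hat\alpha)[v]=-\lambda\nabla J(\hat\alpha)[v]=O_p(\delta_n^2)$. Thus
\begin{equation}\label{eq:lin}
\nabla^2l_n(\alpha_0)[v,\hat u]=-\nabla l_n(\alpha_0)[v]+O_p(\delta_n^2).
\end{equation}

To evaluate the two sides, put $a_u(t)=\E\{w(t)\eta_u\}/\E w(t)$ and $\rho_u(t)=\eta_u-a_u(t)$. Then $\rho_v$ is bounded and $\E(w\rho_u)=0$. Since $w$ is bounded and $\PP(T\ge t\mid W)\le e^{-cH_0(t)}$,
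\[
\E(w^2\rho_u^2)\le C\E(w\rho_u^2)\le C\E(w\eta_u^2)\le Ce^{-cH_0}|u|^2 .
\]
Consequently
\begin{equation}\label{eq:int}
\int\{\E(w^2\rho_u^2)\}^{1/2}dH_0\le C|u| .
\end{equation}
By \eqref{eq:iso}, $a_u(t)=\E(\eta_u\mid T=t,\Delta=1)$. The normal equations for \eqref{eq:info} therefore give $a_v=b'a^*$ and
\[
\int\rho_v\,dM=b'l^*,\qquad
\int\E(w\rho_v\rho_u)\,dH_0=\E\{\Delta\rho_v(T)\rho_u(T)\}=b'I\theta\quad\text{for }u=(\theta,\beta).
\]
In particular $l^*$ has mean zero and covariance $I$.

Consider the left side of \eqref{eq:lin}. Let $Q=\overline{\rho_v\rho_u}-\bar\rho_v\bar\rho_u$ be the risk-set covariance of $\eta_v$ and $\eta_u$. Then $\nabla^2l_n(\alpha_0)[v,u]=P_n\int Q\,dN$, and so
\[
\nabla^2l_n(\alpha_0)[v,u]-b'I\theta
=P_n\!\int Q\,dM+\int(P_n-\E)(w\rho_v\rho_u)\,dH_0-\int\bar\rho_v\,P_n(w\rho_u)\,dH_0 .
\]
Each term on the right has second moment at most $C|u|^2/n$. For the first, use \eqref{eq:iso} and $Q^2P_nw\le CP_n(w\eta_u^2)$. In the other two, the integrand is a centered sample mean times a bounded factor, so Minkowski's inequality and \eqref{eq:int} apply. The left side of the display is a bounded linear functional of $u$. Lemma \ref{lem:hs} now gives
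\[
\nabla^2l_n(\alpha_0)[v,\hat u]=b'I(\hat\theta-\theta_0)+O_p(\delta_n^2).
\]

On the right side of \eqref{eq:lin} we have $-\nabla l_n(\alpha_0)[v]=b'P_nl^*-P_n\int\bar\rho_v\,dM$. By \eqref{eq:iso} and \eqref{eq:int}, the last term has second moment
\[
\frac1n\E\int\bar\rho_v\,P_n(w\rho_v)\,dH_0\le Cn^{-3/2}.
\]
Hence $b'I(\hat\theta-\theta_0)=b'P_nl^*+o_p(n^{-1/2})$ for every $b$. The central limit theorem finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We use a hypercube of alternatives, as do \citet{CaiYuan2012} and \citet{Qu2016}. In place of a packing and Fano's lemma we use a known variant, which counts the vertices near the estimate and applies the Cauchy--Schwarz inequality; compare \citet{Guntuboyina2011} and \citet{Duchi2013}. By Lemma \ref{lem:norms}(a) we may compute $C_\Delta$ at the reference parameter.

Let $\|\beta\|_K\le R$, $f=\eta_\beta(X)$ and $\Lambda=e^{\theta_0'Z}H_0(T)$. Both $f$ and $\Lambda$ are bounded. For one observation, the likelihood ratio of $\beta$ against $0$ is $G_f=\exp\{\Delta f-(e^f-1)\Lambda\}$. It satisfies
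\[
G_f^2=G_{2f}\exp\{(e^f-1)^2\Lambda\}\le G_{2f}(1+Cf^2).
\]
Write $\E_0$ for expectation under $\beta=0$. Since $\E_0(G_{2f}\mid W)=1$, the likelihood ratio of the whole sample has second moment at most $(1+C\E f^2)^n\le\exp(Cn\|\beta\|_{C_\Delta}^2)$.

Let $\psi_k$ be orthonormal eigenvectors in $\HK$ of the form $\|\cdot\|_{C_\Delta}^2$, with eigenvalues $s_k$ (see the proof of Lemma \ref{lem:norms}). Put $m=\lceil n^{1/(2r+1)}\rceil$ and
\[
\beta_\omega=\gamma n^{-1/2}\sum_{k=1}^m\omega_ks_k^{-1/2}\psi_k,\qquad\omega\in\{-1,1\}^m .
\]
Then $\|\beta_\omega\|_K^2\le\gamma^2m/(ns_m)\le C\gamma^2$ and $n\|\beta_\omega\|_{C_\Delta}^2=\gamma^2m$. Fix $\gamma>0$ so small that $\|\beta_\omega\|_K\le R$ and the second moment above is at most $e^{m/16}$.

Let $B_\omega$ be the event $\|\tilde\beta-\beta_\omega\|_{C_\Delta}^2<\gamma^2m/(4n)$. If $B_\omega$ and $B_{\omega'}$ both occur, then $\omega$ and $\omega'$ differ in fewer than $m/4$ places. So for every sample, by Hoeffding's binomial bound,
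\[
2^{-m}\sum_\omega1_{B_\omega}\le\PP\{\mathrm{Bin}(m,1/2)\le m/4\}\le e^{-m/8}.
\]
The Cauchy--Schwarz inequality, applied jointly in $\omega$ and the sample, gives
\[
2^{-m}\sum_\omega\PP_{\beta_\omega}(B_\omega)\le(e^{m/16}e^{-m/8})^{1/2}\longrightarrow0 .
\]
Since $m/n\ge\delta_n^2$, the theorem holds with $a=\gamma/2$. \qed

\section{Appendix}

\subsection{Proofs of Lemmas}

\begin{lem}\label{lem:norms}
Under (A1)--(A4) and the conventions of Section \ref{sec:proofs}:
\begin{enumerate}
\item[(a)] For $u\in\R^p\times L_2$ we have $\Var\eta_u\ge\varepsilon|u|^2$. At every parameter in $\Theta_R$,
\[
c|u|^2\le\Var(\Delta\eta_u)\le\E(\Delta\eta_u^2)\le|u|^2 .
\]
\item[(b)] For $u\in\cA$ we have $c\|u\|^2\le|u|^2+J(u)$.
\item[(c)] $D(\mu)\le\kappa^2/\mu$. If $s_k\asymp k^{-2r}$, then $r>1/2$ and $D(\mu)\le C\mu^{-1/(2r)}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) At the reference parameter $\E(\Delta\eta_u)=0$, so
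\[
\Var\eta_u\ge\E\{\Delta(\eta_u-\E\eta_u)^2\}\ge\E(\Delta\eta_u^2)\ge\varepsilon|u|^2 .
\]
The resulting inequality concerns only the law of $W$. At any parameter in $\Theta_R$, put $a=\E(\Delta\eta_u)$. Then $\Var(\Delta\eta_u)\ge\E\{\Delta(\eta_u-a)^2\}\ge c\Var\eta_u$ by \eqref{eq:t0}. The upper bounds are immediate.

(b) Write $u=u_0+u_1$ with $u_0$ unpenalized and $\|u_1\|^2=J(u)$. The unpenalized subspace is finite dimensional and $|\cdot|$ is a norm on it. Thus $\|u_0\|\le C|u_0|\le C(|u|+\kappa\|u_1\|)$.

(c) The first claim follows from $\sum_k\sigma_k=\E\|V\|^2\le\kappa^2$. The operator $K^{1/2}$ maps the orthogonal complement of its null space in $L_2$ isometrically onto $\HK$. Hence the $s_k$ are the eigenvalues of the form $\|\cdot\|_{C_\Delta}^2$ on $\HK$. This space has codimension $p$ in $\R^p\times\HK$, so (a) and the min--max principle give $c\,\sigma_{k+p}\le s_k\le\sigma_k$. Summability forces $r>1/2$, and
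\[
D(\mu)\le\int_0^\infty\frac{dx}{1+c\mu x^{2r}}=C\mu^{-1/(2r)} .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:hs}
Let $L$ be a random bounded linear map from $\cA$ to a Hilbert space, with $\E\|Lu\|^2\le b|u|^2$ for each fixed $u$. For every $\mu>0$ there is a random variable $\zeta$ such that $\E\zeta^2\le bD(\mu)$ and $\|Lu\|\le\zeta\|u\|_\mu$ for all $u$.
\end{lem}

\begin{proof}
Let $(e_k)$ be an orthonormal basis of eigenvectors of $\E(V\otimes V)$, whose eigenvalues are the numbers $|e_k|^2$. Put $\zeta^2=\sum_k\|Le_k\|^2/(|e_k|^2+\mu)$, so that $\E\zeta^2\le bD(\mu)$. For $u=\sum_ku_ke_k$ we have $\|u\|_\mu^2=\sum_k(|e_k|^2+\mu)u_k^2$. The claim is now the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Two counterexamples}\label{sec:counter}

Let $\phi_k(s)=\sqrt2\cos(k\pi s)$, $K(s,t)=\sum_{k\ge1}k^{-2}\phi_k(s)\phi_k(t)$ and $J=\|\cdot\|_K^2$. The functions $\psi_k=\phi_k/k$ form an orthonormal basis of $\HK$. With independent uniform signs $\xi_0,\xi_1,\dots$, put
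\[
Z=\xi_0,\qquad X=\sum_{k\ge1}k^{-2}\xi_k\phi_k,\qquad\text{so that}\quad\eta_{\psi_k}(X)=k^{-3}\xi_k .
\]
Take $\tau=1$, $T^c=2$ and $h_0=1$. (To avoid censoring altogether, take $h_0(t)=1/(1-t)$. The arguments are the same.) At $\alpha_0=0$ all the assumptions of \citet{Qu2016} hold, with $r=3$ and $I>0$.

\medskip\noindent\emph{The smoothing parameter cannot be arbitrarily small.}
Let $\alpha_0=0$ and fix $n$. Almost surely every element of $\{-1,1\}^n$ occurs as the vector of $k$th signs of the $n$ subjects, for some $k\ge1$. Hence $\beta\mapsto(\eta_\beta(X_i))_{i\le n}$ maps onto $\R^n$. Choosing $\theta=0$ and $\eta_\beta(X_i)=-sT_i$ with $s\to\infty$ shows that $\inf l_n=0$.

Suppose there are at least two failures, an event whose probability tends to one. Then $l_n>0$ everywhere. Whatever $\lambda>0$ is, every minimizer of $F$ lies in the span of $\R\times\{0\}$ and $V_1,\dots,V_n$, because a component orthogonal to this span only increases $J$. On this finite-dimensional space $d(\cdot,0)$ is a norm. So $l_n$ has a positive minimum on its compact subset $\{d(\cdot,0)\le1\}$. But $\inf F\to0$ as $\lambda\to0$. Thus, for all $\lambda$ below a positive random threshold, no minimizer has $d(\hat\alpha,0)\le1$.

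Choose a deterministic $\lambda_n\in(0,1/n)$ that is below this threshold with probability tending to one. Then $\lambda_n=O(\delta_n^2)$, yet the estimator is inconsistent.

\medskip\noindent\emph{The supremum cannot extend over all of $\HK$.}
Fix $n$ and any $\lambda>0$. Since $l_n\ge0$, every minimizer satisfies $\lambda\|\hat\beta\|_K^2\le l_n(0)\le\log n$. Take $\theta_0=0$ and $\beta_0=k^3\psi_k$, so that $\eta_{\alpha_0}(W)=\xi_k$. Then $\PP(\Delta=1\mid W)\ge c$ with $c$ independent of $k$. As in the proof of Lemma \ref{lem:norms}(a),
\[
\|\hat\beta-\beta_0\|_{C_\Delta}^2\ge c\Var\eta_{\hat\beta-\beta_0}(X)\ge c\big(1-k^{-3}\ip{\hat\beta}{\psi_k}_K\big)^2\ge c/4
\]
for every sample, once $k$ is large. Here the variance is over a new $X$, with $\hat\beta$ held fixed. The bound is unchanged if the covariates are recentered to restore (A1). So the worst-case error over $\HK$ does not even tend to zero.

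\end{document}
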